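# A Short Proof of the Geometric Sketch's Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Geometric Sketch (GS) of Biton, Friedman and Shahout is a variant of Count-Min Sketch that can grow one counter at a time. Its main guarantee concerns a sketch with $D=\lceil\ln(1/\delta)\rceil$ rows, initial width $W$ and branching factor $B$ that gains a counter for every $u=M/(eD(B+1))$ units of input. After $N$ units, an estimate is too large by more than $M\log_B N$ with probability at most $\delta$.**

**We give a short, self-contained proof with the same constants, for non-negative updates and the usual hashing assumptions. The expected error is bounded by a piecewise linear function of $N$. Since the logarithm is concave, the two need only be compared at the breakpoints. The proof covers every $N\ge2$ when $uDW\ge1$, and hence whenever $u\ge1$. For all other $M>0$ it covers every $N$ above an explicit threshold. Some restriction on $N$ is necessary: the unrestricted statement is false.**

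***Index Terms*—Sketches, Frequency Estimation, Error Analysis**

## I. Introduction

Network monitors, caches and load balancers often need to know how many times a key has appeared in a stream that is too long to store. Count-Min Sketch (CMS) [3] answers such queries from a small table of counters. The table's size is fixed, so its error bound grows linearly with the stream.

The Geometric Sketch (GS) of Biton, Friedman and Shahout [2] turns each CMS counter into the root of a tree, whose nodes can be allocated one by one. Their main result [2, Theorem 3] is that allocating nodes at a steady rate keeps the error logarithmic in the stream's length.

In this paper, we prove that result from the definition of GS, using only Markov's inequality and the concavity of the logarithm. Two choices keep the argument short.

- We charge each update, on arrival, to the deepest layer that must already be *complete*. We never examine a partly allocated layer or the contents of an individual counter.
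- We check the bound only at the moments when a layer is due to be complete, and at $N=2$. Concavity supplies every other $N$. We never compute the number of layers as a function of $N$, or estimate the unfinished last layer.

The statement in [2] places no condition on $N$, but it fails for $N=1$, and for any fixed $N$ once $M$ is small enough (Section V-A). We prove it for all $N\ge2$ when $uDW\ge1$. This includes every schedule that expands at most once per stream element. For the remaining values of $M$, the same argument works above an explicit threshold on $N$.

## II. Related Work

### A. Fixed-Size Sketches

The analysis of CMS by Cormode and Muthukrishnan [3] bounds the expected collision weight in one row, applies Markov's inequality, and multiplies over independent rows. We use this outline unchanged.

### B. Growing Sketches

Dynamic Count-Min Sketch [6] cuts the stream into periods and gives each period a wider CMS, so that the errors of the periods add up. Our division into phases is the same idea, used only in the analysis. Adding up errors over geometrically growing stages also appears in Scalable Bloom Filters [1]. More recently, Sublime [4] obtained sublinear error by increasing the number of counters with the stream, and ReSketch [5] bounded the error across sequences of resize, merge and partition operations. Both analyze data structures other than GS.

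The closest work is [2] itself, to which the data structure, the bound and its constants are due. Its proof is deferred to supplementary material that we have not seen, and we know of no other proof. We therefore cannot offer a line-by-line comparison, and some steps may coincide. We use no result of [2].

## III. Preliminaries

### A. Geometric Sketch

Fix integers $D\ge1$, $W\ge1$ and $B\ge2$. GS has $D$ rows, each a forest of $W$ infinite $B$-ary trees of counters. Layer $\ell\ge0$ of a row thus has
$$w_\ell=WB^\ell$$
counters. Initially only layer 0 is allocated, and it holds zeros. In each row, a key determines a *path* that descends from one of the roots. The operations are as follows.

- **Update** with key $x$ and weight $v\ge0$: in each row, add $v$ to the deepest allocated counter on the path of $x$.
- **Query** for key $k$: in each row, sum the allocated counters on the path of $k$. The least of these sums is $\mathrm{estimate}(k)$.
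- **Expand**: allocate one more counter, with value zero. Each layer is completed in all rows before the next is started.

We write $\mathrm{actual}(k)$ for the total weight of the updates with key $k$, and $N$ for the total weight of all updates.

### B. Hash Functions

In each row, one hash function chooses a key's root, and one further function per layer chooses among the $B$ children. As usual, these functions are drawn independently from pairwise independent families. The stream, the expansion times and the queried key are fixed in advance. Consequently, the rows are independent, and in each row
$$\Pr[\,x\text{ and }k\text{ have the same counter in layer }\ell\,]=1/w_\ell\qquad(x\ne k).\tag{1}$$

### C. Expansion Strategy

Lay the updates end to end on the interval $(0,N]$, each occupying a length equal to its weight. The strategy of [2] expands once for every $u$ units of weight. We need only the following consequence.

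**(S)** *For every $j$, the $j$-th expansion precedes the insertion of any weight beyond position $\lceil ju\rceil$.*

This holds when expansions occur exactly at $u,2u,\dots$, with an update split if it straddles such a point. It also holds for unit updates and any real $u>0$, when each expansion is made as soon as the total reaches or passes the corresponding multiple of $u$.

## IV. GS Analysis

### A. The Error Bound

Let $0<\delta<1$ and $M>0$, and set
$$D=\lceil\ln(1/\delta)\rceil,\qquad u=\frac{M}{eD(B+1)}.$$
Run GS as in Section III, with updates and with expansions that satisfy (S), and fix a key $k$.

**Theorem 1.** *The following hold.*

*(i) For every $N$, $\ \mathrm{actual}(k)\le\mathrm{estimate}(k)$.*

*(ii) If $uDW\ge1$, and in particular if $u\ge1$, then for every $N\ge2$,*
$$\Pr[\,\mathrm{estimate}(k)>\mathrm{actual}(k)+M\log_B N\,]\le\delta.\tag{2}$$

**Theorem 2.** *If $a=uDW<1$, then (2) holds for every $N\ge B^{L+1}$, where $L=\lceil 2/a+(B+1)\log_B(1/a)\rceil$.*

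The threshold on $N$ does not increase with $W$, so we recover [2, Corollary 3.1] in the following form.

**Corollary 2.1.** *Any $N$ covered by Theorem 1 or 2 for $W=1$ is covered for every $W$, with the same bound.*

### B. Proof of Theorem 1

Put $c=M/e=uD(B+1)$.

*1) Collisions.* Let $X_r\ge0$ be the weight that keys other than $k$ have written on the path of $k$ in row $r$. All updates of $k$ are written on this path, so the row's sum is $\mathrm{actual}(k)+X_r$. This proves (i).

Let $t_0=0$ and $t_\ell=\lceil uD(w_1+\dots+w_\ell)\rceil$, and call $(t_\ell,t_{\ell+1}]$ *phase $\ell$*. By (S), weight arriving in phase $\ell$ finds layer $\ell$ complete, so it is written in that layer or deeper. If its key is $x\neq k$, it can therefore land on the path of $k$ only if $x$ and $k$ share their counter in layer $\ell$. By (1) and linearity of expectation,
$$\mathbb E[X_r]\le G(N),$$
where $G$ is the continuous function with $G(0)=0$ and slope $1/w_\ell$ on phase $\ell$.

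*2) Concavity.* Assume $uDW\ge1$. We claim that $G(N)\le c\log_B N$ for all $N\ge2$. Note that $t_\ell\ge uDw_\ell\ge B^\ell\ge2$ for $\ell\ge1$. On each of the intervals $[2,t_1],[t_1,t_2],\dots$, the function $G$ is linear and $c\log_B$ is concave, so it suffices to check the endpoints.

- Phase $i$ has length at most $uDw_{i+1}+1\le uD(B+1)w_i=c\,w_i$, so it adds at most $c$ to $G$. Hence $G(t_\ell)\le c\,\ell\le c\log_B t_\ell$ for $\ell\ge1$.
- Since $B^2\le2^{B+1}$, we have $G(2)=2/W\le2uD\le c\log_B2$.

*3) Markov.* Thus $\mathbb E[X_r]\le(M/e)\log_B N$, and Markov's inequality gives $\Pr[X_r>M\log_B N]\le1/e$. The event in (2) requires this to happen in all $D$ independent rows, which has probability at most $e^{-D}\le\delta$. ∎

### C. Proof of Theorem 2

Only the endpoint check changes. Phase $i$ still has length at most $uDw_{i+1}+1$, and $\sum_i 1/w_i\le2/W=2uD/a$. Also, $t_\ell\ge aB^\ell$ for $\ell\ge1$. So for $\ell\ge L$,
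$$G(t_\ell)\le uD\Big(B\ell+\frac2a\Big)\le uD(B+1)\Big(\ell-\log_B\frac1a\Big)\le c\log_B t_\ell,$$
where the middle inequality is the choice of $L$. Concavity gives $G(N)\le c\log_B N$ for all $N\ge t_L$. Since $a<1$, we have $t_L\le B+\dots+B^L\le B^{L+1}$. Step 3 finishes the proof. ∎

## V. Limits and Extensions

### A. Short Streams

Take $W=1$ and unit updates, expand as in [2], and let the first update have a key other than $k$. In every row it is written to the only root, which lies on the path of $k$. The error is then at least 1 with certainty, so (2) fails whenever $M\log_B N<1$. This happens at $N=1$ for every $M$, and at any given $N$ for small enough $M$.

For $W=1$, a valid threshold must therefore be at least $B^{1/M}$. For fixed $B$, the threshold of Theorem 2 is likewise exponential in $1/M$.

A timing rule such as (S) is also needed. A single unsplit update of weight $N$, made before any expansion, would cause an error of $N$ in the same way.

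### B. Compression

GS also has a Compress operation. It takes the oldest counter, provided all its children are allocated, adds its value to each child, and frees it. Every path through that counter meets exactly one of the children, so no path sum changes, as noted in [2, Theorem 1]. No later update would have been written to the freed counter either. Theorems 1 and 2 therefore remain valid when Compress is called at arbitrary times.

## VI. Conclusions

The logarithmic error bound of GS rests on two facts. When $uDW\ge1$, each phase adds at most $M/e$ to a row's expected error, and the first $\ell$ phases consume at least $B^\ell$ units of the stream. Concavity and Markov's inequality then give the bound of [2], with its original constants, for every $N\ge2$. For smaller $M$ the same argument applies to sufficiently long streams, and that qualification cannot be dropped in general.
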